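\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newcommand{\E}{\mathrm{E}}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}

\title{Constant-Cost Service Migration under Arbitrary Markov Mobility: Short Lists Are Nearly Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge service can either follow its user from cell to cell or serve the user remotely. With constant migration and transmission costs, a threshold policy is known to be optimal when the user performs a one-dimensional random walk. We study the same costs for a single user who follows an arbitrary known Markov chain on $n$ cells, with no hard limit on the distance to the service. The resulting Markov decision process has $n^2$ states. We show that it is enough for each cell to store a list of at most $\ell$ acceptable hosts: some policy of this form is within a factor $1+1/\ell$ of optimal from every initial state, for every chain, cost ratio and discount factor. The order $1/\ell$ is best possible. For fixed $\ell$ and $\epsilon$, a randomized algorithm finds a randomized list policy with factor $1+1/\ell+\epsilon$ in time nearly linear in the number of transitions of the chain. This time is independent of the discount factor and polylogarithmic in the cost ratio. We also give an approximation scheme for distance-dependent costs in fixed dimension, with concave migration cost and polynomially growing transmission cost. Its time is nearly linear in the number of transitions, polynomial in the cost ratio and $1/\epsilon$, and polylogarithmic in the spread of the distances.
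\end{abstract}

\begin{IEEEkeywords}
Approximation scheme, edge computing, frequent items, Markov decision process (MDP), mobility, service migration
\end{IEEEkeywords}

\section{Introduction}

Mobile micro-clouds place small groups of servers at basestations, so that a service can run in the same cell as its user. When the user leaves that cell, the operator must choose between paying once to move the service and paying repeatedly to carry its traffic over the backhaul. The right choice depends on where the user is likely to go next.

Ksentini et al.~\cite{ksentini} formulated this choice as a Markov decision process (MDP). Wang et al.~\cite{source} proved that, for constant costs and a one-dimensional asymmetric random walk, two thresholds describe an optimal policy. They computed the thresholds in time independent of the discount factor, and left more complicated mobility open. Their later work~\cite{ton} treats distance-dependent costs, exactly for the uniform one-dimensional walk and with an additive error for the uniform walk on hexagonal cells.

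These results rely on spatial homogeneity, which reduces the state to the offset between user and host. Real networks contain homes, junctions and one-way roads, and then all $n^2$ pairs of user cell and host cell are distinct states. Standard MDP methods~\cite{puterman} keep a value for each pair, as does the recent algorithm of Coester and Tudose~\cite{coester} for Markov metrical task systems. Sparse sampling~\cite{kearns} avoids this table, but is exponential in the effective horizon. Competitive page migration algorithms~\cite{westbrook} need no mobility model, but guarantee only a constant factor. It is therefore natural to ask whether a small policy and a fast, discount-independent algorithm still exist without homogeneity.

In this paper, we show that they do if an arbitrarily small relative loss is allowed. For the constant costs of~\cite{source}, without a limit on the offset, we prove the following.
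\begin{itemize}
\item Lists of $\ell$ hosts per cell achieve the factor $1+1/\ell$ for every Markov chain (Proposition~\ref{prop:main}).
\item They cannot always do better than $1+1/(6\ell)$, and their memory is optimal up to a constant factor among all representations of a policy (Proposition~\ref{prop:lower}).
\item For fixed accuracy, the lists can be found in time nearly linear in the size of the chain, independently of the discount factor (Propositions~\ref{prop:alg} and~\ref{prop:fast}). On a network of bounded degree, this is about the square root of the number of MDP states.
\end{itemize}
Proposition~\ref{prop:dist} gives a related scheme for distance-dependent costs in fixed dimension. It needs concavity and growth conditions, and its time is polynomial in the cost ratio.

The main idea is to compress each step of dynamic programming with the frequent-items summary of Misra and Gries~\cite{mg}, in its mergeable form~\cite{merge}. Our bound on the loss adapts the tail argument of Berinde et al.~\cite{berinde}, with the excluded item now moving along with the optimal host. Rounding and sketching inside a linear dynamic program were used for personalized PageRank by Sarl\'os et al.~\cite{sarlos}. We are not aware of an earlier guarantee of the present kind for migration.

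Section~II defines the model and list policies. Section~III treats constant costs, Section~IV treats distance-dependent costs, and Section~V concludes.

\section{Problem Formulation}

There are $n\ge2$ cells, each with a micro-cloud. The user's cell $u_t$ follows a known Markov chain whose transition matrix $P$ has $m\ge n$ nonzero entries. The motion is not affected by our decisions, and nothing else is assumed about $P$.

In slot $t$ the controller observes $u_t$ and the current host $h_t$. It then chooses any cell as the new host $h_{t+1}$ and pays
\begin{equation}
C_t=\one{h_{t+1}\ne h_t}+\beta\,\one{h_{t+1}\ne u_t},
\end{equation}
where $\beta>0$ is the ratio of transmission cost to migration cost. Unlike~\cite{source}, we do not force a migration at a maximum offset. With $\bar\beta=\min\{\beta,1\}$, every decision satisfies
\begin{equation}\label{eq:miss}
C_t\ge\bar\beta\,\one{h_t\ne u_t}.
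\end{equation}

A policy $\sigma$ may be randomized and may depend on the history. For $0<\gamma<1$, let
\[
V^\sigma(u_0,h_0)=\E\sum_{t\ge0}\gamma^tC_t,\qquad V^*=\min_\sigma V^\sigma .
\]
We call $\sigma$ \emph{$\alpha$-optimal} if $V^\sigma\le\alpha V^*$ at all $n^2$ initial states. Running times count arithmetic operations.

Fix an integer $1\le\ell<n$. An \emph{$\ell$-list policy} declares some cells \emph{active}. Each active cell $u$ has a list $L(u)$ of at most $\ell$ cells, including $u$ itself. The policy migrates to $u_t$ if $u_t$ is active and $h_t\notin L(u_t)$, and otherwise keeps the host.

A threshold policy is a list policy whose lists are intervals. For $\ell=1$, the service moves whenever the user enters a designated cell, as in the reporting-center strategy for location tracking~\cite{barnoy}.

\section{Near-Optimal List Policy}

\subsection{Existence of a Near-Optimal List Policy}

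For $z\in\mathbb{R}^n$ with sorted entries $z^{[1]}\ge\dots\ge z^{[n]}$, define
\begin{align*}
a(z)&=\max\{z^{[1]}-1,\ 0\},\\
\tau(z)&=\max\{z^{[1]}-1,\ z^{[\ell+1]}\},\\
G(z)(h)&=\max\{z(h)-\tau(z),\ 0\}.
\end{align*}
Think of $z(h)\ge0$ as the benefit of holding host $h$. A controller whose host is worthless can gain $a(z)$ by migrating, so exact dynamic programming would subtract $a(z)$ and cut at zero. The map $G$ subtracts the larger amount $\tau(z)$, so that at most $\ell$ entries survive. We apply $G$ to matrices row by row.

Let $\mathcal D$ be the set of $n\times n$ matrices with entries in $[0,1]$ and at most $\ell$ nonzero entries per row. The values of $G$ lie in $\mathcal D$. For $0\le\lambda<1$, consider the equations
\begin{equation}\label{eq:fixed}
s=\beta I+(1-\lambda)\gamma PD,\qquad D=G(s).
\end{equation}
The damping $\lambda$ is needed only for the algorithms. Define
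\[
\|X\|=\max_u\Big(\max_hX(u,h)-\min_hX(u,h)\Big).
\]

\begin{lemma}\label{lem:fixed}
We have $\|G(X)-G(X')\|\le\|X-X'\|$. For $D,D'\in\mathcal D$, all entries of $|D-D'|$ are at most $\|D-D'\|$. Equations~\eqref{eq:fixed} have a unique solution with $D\in\mathcal D$.
\end{lemma}
\begin{proof}
The entrywise map $z\mapsto\max\{z,\tau(z)\}$ is monotone and commutes with adding a constant. Hence, if all entries of $z-z'$ lie in an interval, so do all entries of the difference of their images. This map differs from $G(z)$ by a constant vector, which gives the first claim.

Every row of a matrix in $\mathcal D$ has minimum zero. Each row of $D-D'$ therefore has a nonpositive entry and a nonnegative entry, which gives the second claim. Thus $\|\cdot\|$ defines a complete metric on the compact set $\mathcal D$. Since $\|PX\|\le\|X\|$, the map $D\mapsto G(\beta I+(1-\lambda)\gamma PD)$ is a contraction.
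\end{proof}

A \emph{score matrix} is a nonnegative matrix $\hat s$ whose off-diagonal entries are at most $1$. The solution $s$ of~\eqref{eq:fixed} is one. A score matrix defines a policy $\pi(\hat s)$: cell $u$ is active if $\hat s(u,u)>1$, and $L(u)$ is the support of $G(\hat s(u,\cdot))$. In an active row the diagonal entry is the unique maximum, so $u\in L(u)$. Hence $\pi(\hat s)$ is an $\ell$-list policy.

\begin{lemma}\label{lem:step}
Let $z$ be row $u$ of a score matrix $\hat s$, and let $h$ be a cell. Every cell $y$ satisfies
\begin{equation}\label{eq:any}
z(y)-\one{y\ne h}\le G(z)(h)+\tau(z).
\end{equation}
The host $y$ chosen by $\pi(\hat s)$ in state $(u,h)$ satisfies
\begin{equation}\label{eq:ours}
z(y)-\one{y\ne h}\ge G(z)(h)+a(z).
\end{equation}
\end{lemma}
\begin{proof}
For $y=h$, inequality~\eqref{eq:any} follows from the definition of $G$. For $y\ne h$, it follows from $z(y)-1\le\tau(z)$.

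Since $z\ge0$, we have $\tau(z)\ge a(z)$. If $G(z)(h)>0$, the policy keeps $h$, and $z(h)=G(z)(h)+\tau(z)$. If $G(z)(h)=0$ and $u$ is inactive, it keeps $h$, and $z(h)\ge0=a(z)$. If $G(z)(h)=0$ and $u$ is active, it moves to $u\ne h$, and $z(u)-1=a(z)$. In each case~\eqref{eq:ours} holds.
\end{proof}

From now on, $(s,D)$ solves~\eqref{eq:fixed}. Write $\tau_u$ and $a_u$ for the values of $\tau$ and $a$ on row $u$ of $s$. The gap between the two bounds in Lemma~\ref{lem:step} is $\theta_u=\tau_u-a_u\ge0$. It may be large in a single cell. The next lemma shows that its total along the user's trajectory is small compared with the cost of any policy.

\begin{lemma}\label{lem:tail}
For every policy $\sigma$ and every initial state,
\[
\ell\ \E\sum_{t\ge0}\gamma^t\theta_{u_t}\le V^\sigma(u_0,h_0).
\]
\end{lemma}
\begin{proof}
Put $\Phi(u,y)=\sum_{h\ne y}D(u,h)\ge0$. Passing from $s$ to $D$ increases no entry. If $\theta_u>0$, then $\tau_u$ is the $(\ell+1)$-th largest entry of row $u$, so at least $\ell+1$ entries decrease by $\tau_u\ge\theta_u$. At least $\ell$ of them are outside any given column $y$. Therefore, for all $u$ and $y$,
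\begin{align*}
\ell\theta_u+\Phi(u,y)&\le\sum_{h\ne y}s(u,h)\\
&\le\beta\one{y\ne u}+\gamma(P\Phi)(u,y).
\end{align*}
Also $\Phi(u,h)-\Phi(u,y)=D(u,y)-D(u,h)\le\one{y\ne h}$. Taking $(u,h,y)=(u_t,h_t,h_{t+1})$ gives
\[
\ell\theta_{u_t}+\Phi(u_t,h_t)\le C_t+\gamma(P\Phi)(u_t,h_{t+1}).
\]
The last term is the conditional expectation of $\gamma\Phi(u_{t+1},h_{t+1})$. Multiply by $\gamma^t$, take expectations and sum. All terms in $\Phi$ cancel except $\Phi(u_0,h_0)\ge0$ on the left.
\end{proof}

\begin{proposition}\label{prop:main}
For all $P$, $\beta$, $\gamma$ and $\ell$, there is a $(1+1/\ell)$-optimal $\ell$-list policy. More generally, if a score matrix $\hat s$ differs from $s$ by at most $\delta$ in every entry, then $\pi=\pi(\hat s)$ satisfies
\begin{equation}\label{eq:robust}
\Big(1-\frac{4\delta+\lambda}{\bar\beta}\Big)V^\pi\le\Big(1+\frac1\ell+\frac{\lambda}{\bar\beta}\Big)V^*.
\end{equation}
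\end{proposition}
\begin{proof}
The first claim is the case $\lambda=\delta=0$ of~\eqref{eq:robust}. For any policy $\sigma$, put
\[
A_t=D(u_t,h_t)+\one{h_{t+1}\ne h_t}-s(u_t,h_{t+1}).
\]
By~\eqref{eq:fixed},
\[
C_t=\beta+A_t-D(u_t,h_t)+(1-\lambda)\gamma(PD)(u_t,h_{t+1}).
\]
Taking the expected discounted sum gives
\begin{align}
V^\sigma={}&\frac{\beta}{1-\gamma}-D(u_0,h_0)+\E\sum_{t\ge0}\gamma^tA_t\notag\\
&-\lambda\,\E\sum_{t\ge1}\gamma^tD(u_t,h_t).\label{eq:identity}
\end{align}

Run $\pi$ and an optimal policy on the same user trajectory, with hosts $h_t$ and $h_t^*$. For the optimal policy, \eqref{eq:any} gives $A_t^*\ge-\tau_{u_t}$. For $\pi$ we claim that
\[
A_t\le-a_{u_t}+4\delta\,\one{h_t\ne u_t}.
\]
If $h_t=u_t$, both $\pi(\hat s)$ and $\pi(s)$ keep the host, so~\eqref{eq:ours} for $s$ applies. Otherwise, apply~\eqref{eq:ours} to $\hat s$. Replacing $\hat s$ by $s$ changes each of $z(y)$, $a(z)$ and $\tau(z)$ by at most $\delta$, and hence $G(z)(h)$ by at most $2\delta$. This proves the claim.

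Since the entries of $D$ lie in $[0,1]$,
\[
D(u_t,h_t^*)-D(u_t,h_t)\le\one{h_t^*\ne u_t}+\one{h_t\ne u_t}.
\]
Subtracting the two instances of~\eqref{eq:identity} and using~\eqref{eq:miss}, we obtain
\[
V^\pi-V^*\le\E\sum_{t\ge0}\gamma^t\theta_{u_t}+\frac{4\delta+\lambda}{\bar\beta}V^\pi+\frac{\lambda}{\bar\beta}V^*.
\]
By Lemma~\ref{lem:tail}, the first term is at most $V^*/\ell$.
\end{proof}

In particular, a suitable set of reporting centers is always $2$-optimal.

\subsection{Necessity of the List Length}

We next show that the order $1/\ell$ cannot be improved, and that no other representation is substantially smaller. A description of a policy here means a string from which its decisions can be determined without access to $P$.

\begin{proposition}\label{prop:lower}
Let $1/2\le\gamma<1$.

(a) For every $\ell$ there is an instance in which no $\ell$-list policy is $\alpha$-optimal for any $\alpha<1+1/(6\ell)$.

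(b) For even $n$ and $2/n\le\epsilon\le1/13$, the worst-case number of bits needed to describe a $(1+\epsilon)$-optimal policy is $\Theta\big((n/\epsilon)\log(\epsilon n)\big)$. The lower bound also holds for randomized and history-dependent policies.
\end{proposition}
\begin{proof}
Take $q$ transit cells, $q$ absorbing cells and an integer $1\le N<q$. Each transit cell $u$ has a set $S_u$ of $N$ absorbing cells, and the user moves from $u$ to a uniformly random member of $S_u$. Put $g=\gamma/(2N)$ and $\beta=1+g$. At an absorbing cell $v$ we have $V^*(v,h)=\one{h\ne v}$.

Start at a transit cell $u$ with an absorbing cell $h$ as the host, and suppose all later decisions are optimal. Keeping $h$ costs $1+\gamma-g$ if $h\in S_u$, and $1+\gamma+g$ otherwise. Migrating to $u$ costs $1+\gamma$. Migrating elsewhere costs at least $2+\gamma-g\ge1+\gamma+g$. So the correct first action is to keep $h$ if $h\in S_u$ and to migrate to $u$ otherwise. Any other action has relative loss at least $g/(1+\gamma)\ge1/(6N)$.

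For (a), take $N=\ell$. An inactive transit cell $u$ errs on the absorbing hosts outside $S_u$. An active one lists at most $\ell-1$ absorbing cells, so it errs on a host in $S_u$.

For the lower bound in (b), take $q=n/2$ and $N=\lfloor1/(13\epsilon)\rfloor$. Since $\epsilon<1/(12N)$, a $(1+\epsilon)$-optimal policy takes the correct first action with probability greater than $1/2$ from each of the states above. The policy thus determines all the sets $S_u$. This requires
\[
q\log_2\binom qN\ge qN\log_2\frac qN=\Omega\Big(\frac n\epsilon\log(\epsilon n)\Big)
\]
bits, up to an additive constant. For the upper bound, use Proposition~\ref{prop:main} with $\ell=\lceil1/\epsilon\rceil$. Each cell is inactive or has one of at most $(en/\ell)^\ell$ lists.
\end{proof}

\subsection{Algorithm for Finding the Lists}

Algorithm~\ref{alg:list} iterates~\eqref{eq:fixed}, storing only nonzero entries. The damping makes the number of rounds independent of both $\gamma$ and $n$. In each round a cell needs only $\ell$ entries from each of its successors in the chain, so the basestations can run the algorithm locally.

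\begin{algorithm}
\caption{Compressed value iteration, for $0<\epsilon\le1$}
\label{alg:list}
\begin{algorithmic}[1]
\STATE $\lambda\leftarrow\epsilon\bar\beta/20$, \ $J\leftarrow\lceil\lambda^{-1}\ln(2/\lambda)\rceil+1$, \ $\hat D\leftarrow0$
\FOR{$j=1,\dots,J$}
\STATE $Z\leftarrow\gamma P\hat D$ \label{line:product}
\STATE $\hat s\leftarrow\beta I+(1-\lambda)Z$
\STATE $\hat D\leftarrow G(\hat s)$
\ENDFOR
\RETURN $\pi(\hat s)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg:list} returns a $(1+1/\ell+\epsilon)$-optimal $\ell$-list policy in time
\[
O\Big(\frac{m\ell}{\epsilon\bar\beta}\log\frac{2}{\epsilon\bar\beta}\Big).
\]
The guarantee on the policy still holds if Line~\ref{line:product} returns any matrix with entries in $[0,1]$ that is within $\xi=\lambda^2/6$ of $\gamma P\hat D$ in every entry.
\end{proposition}
\begin{proof}
Let $e_j=\|\hat D-D\|$ after round $j$. Then $e_0\le1$, and Lemma~\ref{lem:fixed} gives $e_j\le(1-\lambda)e_{j-1}+2\xi$. Hence $e_{J-1}\le\lambda/2+\lambda/3$. By Lemma~\ref{lem:fixed} again, the final $\hat s$ is within $e_{J-1}+\xi\le\lambda$ of $s$ in every entry. It is a score matrix, so~\eqref{eq:robust} with $\delta=\lambda$ gives the factor
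\[
\frac{1+1/\ell+\epsilon/20}{1-\epsilon/4}\le1+\frac1\ell+\epsilon.
\]
The sparse product takes $O(m\ell)$ time per round. So does $G$, using linear-time selection in each row.
\end{proof}

\subsection{Accelerating the Algorithm for Small $\beta$}

When slots are short or services are large, $\beta$ is small and Algorithm~\ref{alg:list} is slow. We reduce its dependence on $1/\beta$ to a polylogarithm by acting only in randomly chosen slots, in the spirit of coin-flipping page migration~\cite{westbrook}. Mark each slot independently with probability $\rho$. The \emph{$\rho$-gated} version of a list policy applies that policy in marked slots and keeps the host in the others.

Let $\beta<\eta\le1$ and $\rho=\beta/\eta$, and define
\[
K=\gamma\rho P\big(I-\gamma(1-\rho)P\big)^{-1}.
\]
This matrix is nonnegative with all row sums equal to some $\tilde\gamma\in(0,1)$. Write $K=\tilde\gamma\tilde P$. The \emph{coarse instance} has transition matrix $\tilde P$, transmission cost $\eta$ and discount factor $\tilde\gamma$. We denote its costs by $\tilde V$.

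\begin{lemma}\label{lem:gate}
If a list policy $\pi$ is $\alpha$-optimal for the coarse instance, then its $\rho$-gated version is $(1+\eta)\alpha$-optimal for the original instance.
\end{lemma}
\begin{proof}
Let $t_1<t_2<\cdots$ be the marked slots. For a policy that migrates only in these slots, define its \emph{marked cost} as
\[
\E\sum_i\gamma^{t_i}\big(\one{h_{t_i+1}\ne h_{t_i}}+\eta\,\one{h_{t_i+1}\ne u_{t_i}}\big).
\]
Given the history through slot $t_i$, the expectation of $\gamma^{t_{i+1}-t_i}f(u_{t_{i+1}})$ is $(Kf)(u_{t_i})$ for every $f$. Summing the Bellman inequalities for $\tilde V^*$ along the marked slots therefore shows that every marked cost is at least
\[
W=\E\big[\gamma^{t_1}\tilde V^*(u_{t_1},h_0)\big].
\]
In the same way, the marked cost of the gated policy equals $\E[\gamma^{t_1}\tilde V^\pi(u_{t_1},h_0)]\le\alpha W$.

Now simulate an optimal policy for the original instance, independently of the marks, and copy its chosen host in each marked slot. Every migration of the copy can be charged to a distinct migration of the simulated policy that is no later. Their expected transmission terms agree, because $\rho\eta=\beta$. Hence $W\le V^*$.

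Finally, the gated policy transmits only when $h_t\ne u_t$, and this event is independent of the mark of slot $t$. Its true transmission cost is thus at most
\[
\eta\,\E\sum_i\gamma^{t_i}\one{h_{t_i}\ne u_{t_i}}.
\]
In each slot counted here it either migrates or transmits. Its true total cost is therefore at most $1+\eta$ times its marked cost.
\end{proof}

The matrix $K$ is dense, so we cannot write it down. We use the following result, which is the M-matrix solver of Ahmadinejad et al.~\cite{ajss} combined with the directed Laplacian solver of Cohen et al.~\cite{cohen}.

\begin{fact}\label{fact:solver}
Let $Q$ be a nonnegative $n\times n$ matrix with at most $m$ nonzero entries, where $m\ge n$, and row sums at most $1-\rho$. Given $f\in[-1,1]^n$ and $0<\zeta<1$, a randomized algorithm computes $(I-Q)^{-1}f$ to within $\zeta$ in every entry, with probability at least $1-\zeta$, in time $m\polylog(n/(\rho\zeta))$.
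\end{fact}

\begin{proposition}\label{prop:fast}
For all $P$, $\beta$, $\gamma$, $\ell$ and $0<\epsilon\le1$, a randomized algorithm finds, with probability at least $1-1/n$, a gated $\ell$-list policy that is $(1+1/\ell+\epsilon)$-optimal. Its running time is
\[
m\,\ell\,\epsilon^{-6}\polylog\big(n/(\epsilon\bar\beta)\big).
\]
\end{proposition}
\begin{proof}
Let $\eta=\epsilon/8$. If $\beta\ge\eta$, use Proposition~\ref{prop:alg} and $\rho=1$. Otherwise, run Algorithm~\ref{alg:list} on the coarse instance with accuracy $\epsilon/2$. By Lemma~\ref{lem:gate}, the resulting factor is at most
\[
(1+\epsilon/8)(1+1/\ell+\epsilon/2)\le1+1/\ell+\epsilon.
\]
There are $J=O(\epsilon^{-2}\log(2/\epsilon))$ rounds. In each we need a sparse approximation of $X=K\hat D$ with entrywise error $\xi=\Theta(\epsilon^4)$. We obtain it by the hashing and bit-testing method of Cormode and Muthukrishnan~\cite{countmin,hot}.

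The entries of $X$ lie in $[0,1]$, and its row sums are at most $\ell$. For a set $S$ of hosts, the vector $(\sum_{h\in S}X(u,h))_u$ equals $Kf$, where $f(v)=\sum_{h\in S}\hat D(v,h)$. One use of Fact~\ref{fact:solver}, applied to $f/\ell$, estimates this vector within $\xi/8$. Call this a \emph{query} of $S$.

In one \emph{trial}, assign the hosts independently and uniformly to $\lceil4\ell/\xi\rceil$ buckets. Query each bucket. For each binary digit of the host index, also query the two parts into which that digit splits the bucket. For each row $u$ and each bucket, form a \emph{candidate} index by taking, for every digit, the value whose part has the larger estimate. Discard invalid indices.

Perform $\lceil\log_2(2n^3J)\rceil$ independent trials. If $h$ is a candidate for $u$ in some trial, let $Z(u,h)$ be the smallest estimate for row $u$, over all trials, of the bucket containing $h$, truncated to $[0,1]$. Otherwise let $Z(u,h)=0$.

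A trial is \emph{good} for $(u,h)$ if the other hosts in the bucket of $h$ have total weight at most $\xi/2$ in row $u$. By Markov's inequality, this has probability at least $1/2$. So, except with probability $1/(2nJ)$, every pair has a good trial. In that case each candidate is estimated within $5\xi/8$. Moreover, if $X(u,h)>\xi$, then in a good trial every part containing $h$ has estimate above $7\xi/8$, while the opposite part has estimate at most $5\xi/8$. Thus $h$ is a candidate. All entries of $Z$ are therefore within $\xi$ of $X$.

In total there are $J(\ell/\xi)\polylog(nJ)$ queries, and the remaining work is $nJ(\ell/\xi)\polylog(nJ)$. Taking $\zeta$ to be a sufficiently small inverse polynomial in $n/\epsilon$ gives the required accuracy and keeps the total failure probability of the solver below $1/(2n)$.
\end{proof}

\section{Distance-Dependent Costs}

We now consider costs of the form used in~\cite{ton}. The cells are distinct points of $\mathbb{R}^d$, and $|\cdot|$ is a norm. Hop distance on hexagonal cells is an example. Let $\Delta\ge2$ bound the ratio of the largest to the smallest distance between cells. The cost of a slot is
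\[
C_t=b(|h_{t+1}-h_t|)+c(|h_{t+1}-u_t|).
\]
The functions $b$ and $c$ are nondecreasing, vanish at zero, and can be evaluated in constant time. We assume that:
\begin{itemize}
\item $b$ is concave on $[0,\infty)$, possibly with a jump at zero;
\item $c(kr)\le k^pc(r)$ for all $k\ge1$ and $r\ge0$;
\item $b(r)\le Rc(r)$ for every distance $r$ between cells, where $R\ge1$.
\end{itemize}
The first assumption implies that $b$ is subadditive and that $b(kr)\le kb(r)$ for $k\ge1$. The dimension, the norm and $p$ are fixed, and implicit constants may depend on them.

Remote hosts are no longer interchangeable, so we replace each list by a partition that is fine only where the user is likely to go. Similar grids are used for clustering coresets~\cite{harpeled}. The shifted planning windows below follow the idea of averaging fixed horizon control~\cite{afhc}.

\begin{proposition}\label{prop:dist}
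Under these assumptions, for all $P$, $\gamma$ and $0<\epsilon\le1$, a randomized algorithm finds a $(1+\epsilon)$-optimal policy with probability at least $1-1/n$, in time
\[
m\,(R/\epsilon)^{O(1)}\polylog(n\Delta).
\]
The policy is randomized, and it remembers a clock and one auxiliary cell.
\end{proposition}
\begin{proof}
It suffices to obtain the factor $1+O(\epsilon)$. Set $T=\lceil R/\epsilon\rceil$, $M=33T/\epsilon^2$ and $\delta=\epsilon/R$.

\emph{Step 1: partitions.} Build a tree of nonempty dyadic cubes, splitting until each cube contains one cell. It has depth $O(\log\Delta)$ and $n'=O(n\log\Delta)$ nodes. In each cube $A$ choose a cell $z_A$. Let $r_A$ be the diameter of the cube, or zero if it contains only one cell.

For each cell $u$, sample $\lceil\delta^{-1}\ln(n^2n')\rceil$ trajectories of $T$ steps from $u$, including the starting point. Starting at the root, split every non-leaf cube $A$ for which some sampled point is within $Mr_A$ of $z_A$. The unsplit cubes form a partition $\Pi_u$ of the cells. It contains the part $\{u\}$, and
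\begin{equation}\label{eq:far}
|u-z_A|\ge Mr_A\qquad(A\in\Pi_u).
\end{equation}
A sampled point causes $O(M^d)$ splits per level. So the tree of $\Pi_u$ has at most $H=(R/\epsilon)^{O(1)}\polylog(n\Delta)$ nodes, and it can be built in time of the same form.

An event of probability greater than $\delta$ is missed by all the trajectories with probability at most $1/(n^2n')$. By a union bound, the following holds with probability at least $1-1/n$, and we assume it from now on. For all $u$ and all $A\in\Pi_u$ with $r_A>0$,
\begin{equation}\label{eq:cold}
\Pr\Big(\min_{0\le j\le T}|u_j-z_A|\le Mr_A\ \Big|\ u_0=u\Big)\le\delta.
\end{equation}

\emph{Step 2: a virtual host.} Choose $\phi$ uniformly from $\{0,\dots,T-1\}$, and call slot $t$ a \emph{boundary slot} if $t\equiv\phi\pmod T$. A virtual host starts at $y_0=h_0$. In an ordinary slot it makes one step, from $y_t$ to a cell $y_{t+1}$. In a boundary slot it makes two steps, first to $u_t$ and then to $y_{t+1}$. Steps may have length zero.

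A step from $x\in A$ to $x'\in B$, where $A,B\in\Pi_{u_t}$, has \emph{paid length}
\[
w(A,B)=\max\{|z_A-z_B|-r_A-r_B,\ 0\}.
\]
By the triangle inequality,
\begin{equation}\label{eq:paid}
w(A,B)\le|x-x'|\le w(A,B)+4\max\{r_A,r_B\}.
\end{equation}
The virtual cost $C_t'$ is the sum of $b(\text{paid length})$ over the steps of the slot, plus $c(|u_t-z_B|)$ for the part $B$ containing $y_{t+1}$. Let $V'$ be the optimal expected discounted virtual cost, averaged over $\phi$.

The virtual host could follow an optimal real policy. Its detour through $u_t$ in a boundary slot adds at most $2b(|u_t-y_{t+1}|)\le2Rc(|u_t-y_{t+1}|)$, and each slot is a boundary slot with probability $1/T$. Also, \eqref{eq:far} gives $|u_t-y_{t+1}|\ge(1-1/M)|u_t-z_B|$. Together with~\eqref{eq:paid}, these bounds give $V'\le(1+O(\epsilon))V^*$.

\emph{Step 3: solving the virtual problem.} The virtual host passes through the user's cell in every boundary slot, so the windows between these passages can be optimized separately. Let $A_u(y)$ be the part of $\Pi_u$ containing $y$. The optimal cost $F_j$ with $j$ slots left in a window satisfies $F_0(u,A)=b(w(A,\{u\}))$ and
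\begin{align*}
F_j(u,A)=\min_{B\in\Pi_u}\Big\{&b(w(A,B))+c(|u-z_B|)\\
&+\gamma\min_{y\in B}\sum_vP(u,v)F_{j-1}(v,A_v(y))\Big\}.
\end{align*}
For fixed $u$, take the union of the trees of $\Pi_u$ and of all $\Pi_v$ with $P(u,v)>0$. Add the weight $P(u,v)F_{j-1}(v,A)$ at each node $A\in\Pi_v$. The inner sum is the total weight on a root-to-leaf path, so one traversal finds all the inner minima. All tables and minimizers for $j\le T$ are thus computed in time $O(T(mH+nH^2))$.

\emph{Step 4: the real policy.} Simulate the optimal virtual policy. After each virtual step, ending at $y$, move the real host $h$ to $y$ if
\begin{equation}\label{eq:follow}
|h-y|>\epsilon|u_t-y|.
\end{equation}
Two real moves in one slot can be merged at no extra cost, because $b$ is subadditive. By this rule and~\eqref{eq:far}, the real transmission cost in each slot is at most $(1+\epsilon)^{2p}$ times the virtual one.

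To bound the migration cost we need one more estimate. Let $A$ and $B$ be the parts of $\Pi_{u_t}$ containing $y_t$ and $y_{t+1}$, let $\bar r_t=\max\{r_A,r_B\}$, and let $\Lambda_t$ be the total paid length in slot $t$. In both kinds of slot, $|z_A-z_B|\le\Lambda_t+2\bar r_t$. So~\eqref{eq:far} gives $M\bar r_t\le|u_t-z_B|+\Lambda_t+2\bar r_t$. As $M\ge4$,
\begin{equation}\label{eq:scale}
b(M\bar r_t)\le2b(|u_t-z_B|)+2b(\Lambda_t)\le2RC_t'.
\end{equation}

The \emph{stretch} of a real move consists of the virtual steps since the two hosts last coincided. Different moves have disjoint stretches. The hosts coincide initially and after the first step of each boundary slot, so a stretch has at most $T+1$ steps. Let $\Lambda$ be its total paid length, and let $r=r_A$ be the largest value among the parts used by its steps, attained in slot $t$. By~\eqref{eq:paid}, the virtual path in the stretch has length at most $\Lambda+8Tr$.

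If $8Tr\le\epsilon\Lambda$, the real move costs at most $(1+\epsilon)b(\Lambda)$. By subadditivity this is at most $1+\epsilon$ times the virtual migration payments in the stretch, all of which are made no later than the move.

Otherwise $r>0$, and the path has length at most $16Tr/\epsilon$. By~\eqref{eq:follow}, at the time of the move the distance from the user to $z_A$ is at most
\[
\frac{16Tr}{\epsilon^2}+\frac{16Tr}{\epsilon}+r\le Mr.
\]
Thus the event in~\eqref{eq:cold}, started at slot $t$, has occurred for $A$. The move costs at most $b(Mr)\le2RC_t'$ by~\eqref{eq:scale}, and we charge it to slot $t$. A slot uses at most two parts with $r_A>0$. Given the history and the virtual decision in that slot, it is therefore charged with probability at most $2\delta$. It has at most two steps, so it is charged at most twice. The expected discounted total of these charges is at most $8\delta RV'=8\epsilon V'$.

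The real cost is therefore at most $(1+O(\epsilon))V'$, and Step~2 completes the proof.
\end{proof}

\section{Conclusion and Future Work}

For constant costs, short lists play the role under arbitrary Markov mobility that thresholds play for a one-dimensional walk. The length needed for a relative loss of $\epsilon$ is $\Theta(1/\epsilon)$ in the worst case, and the upper bound does not depend on the network, the mobility, the cost ratio or the discount factor. Such lists can be computed without forming the $n^2$ states of the MDP.

Several questions remain. The best constant in the $1/\ell$ term lies between $1/6$ and $1$. The powers of $1/\epsilon$ in Propositions~\ref{prop:fast} and~\ref{prop:dist} are large, and we have not tested the algorithms numerically. We do not know whether the dependence on $R$ in Proposition~\ref{prop:dist} can be made polylogarithmic. Hard distance limits, and capacity constraints between services, are not covered by our results.

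\end{document}
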